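# A Superpolynomial Lower Bound for Additive Distance Approximation to Real-Valued Monotonicity in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Parnas, Ron and Rubinfeld showed that in every fixed dimension $d$, the distance of a function $f:[n]^d\to\mathbb R$ to monotonicity can be estimated up to a constant factor and an additive error $\delta$ using $\mathrm{poly}(\log n,1/\delta)$ queries. We prove that for $d\ge3$ the constant factor cannot be eliminated at this cost. For small $\delta$ and $n$ at least quasi-polynomial in $1/\delta$, every algorithm with purely additive error $\delta$, even an adaptive one, makes
$$(1/\delta)^{\Omega(\log(1/\delta)/\log\log(1/\delta))}$$
queries. In particular, error $2^{-\sqrt{\log n\log\log n}}$ requires $n^{\Omega(1)}$ queries, although standard testing with this distance parameter takes $n^{o(1)}$ queries.

The proof constructs a matching problem on a fixed graph that is polynomially hard at inverse polylogarithmic accuracy, and nests many copies of it in the three-dimensional grid. As a complement, we show that in fixed dimension every fixed factor other than $1$ is achievable with $\mathrm{poly}(\log n,1/\delta)$ queries.

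## 1 Introduction

A property testing algorithm separates objects that have a property from objects that are far from having it. Parnas, Ron and Rubinfeld [PRR04] formalized two more demanding tasks. In *tolerant testing* one separates distance at most $\epsilon_1$ from distance more than $\epsilon_2$. In *distance approximation* one estimates the distance. Ideally, a tolerant tester works for all $\epsilon_1<\epsilon_2$ at a cost polynomial in $1/(\epsilon_2-\epsilon_1)$, and an estimate has only an additive error.

Their first example is monotonicity. Let $\epsilon_{\rm mon}(f)$ be the distance of $f:[n]^d\to\mathbb R$ to the monotone functions. With $\mathrm{poly}(\log n,1/\delta)$ queries, their algorithm finds $\hat\epsilon$ such that, with probability at least $2/3$,
$$c\cdot\epsilon_{\rm mon}(f)-\delta\ \le\ \hat\epsilon\ \le\ \epsilon_{\rm mon}(f)+\delta, \tag{1}$$
where $c=1/(2d4^{d-1})$ [PRR04, Equation (15)]. For $d=1$, Saks and Seshadhri [SS17] later reached $c=1$, at a cost exponential in $1/\delta$.

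How large can $c$ be if the cost is to remain polynomial in $\log n$ and $1/\delta$? We answer this question for every fixed $d\ge3$: any constant $c<1$ is possible, and $c=1$ is not.

### 1.1 Our Results

Let $\lambda(\delta)=\log(1/\delta)/\log\log(1/\delta)$.

**A lower bound for additive approximation.** Our main result, Theorem 1, applies when $d\ge3$, $\delta$ is sufficiently small and $n\ge(1/\delta)^{C_0\lambda(\delta)}$ for an absolute constant $C_0$. It says that achieving (1) with $c=1$ requires $(1/\delta)^{\Omega(\lambda(\delta))}$ queries. The algorithm may be adaptive, and may use the values of $f$ in any way.

**Tolerant versus standard testing.** Under the same assumptions, the bound holds for tolerant testing with some pair of thresholds satisfying $\epsilon_2-\epsilon_1=\delta$ (Corollary 7). Standard testing with distance parameter $\delta$ takes only $O(d\log n/\delta)$ queries [CS13]. Thus the two tasks are superpolynomially separated for monotonicity on $[n]^3$.

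**Constant factors.** For every fixed $d$ and fixed $c<1$, guarantee (1) is achievable with $\mathrm{poly}(\log n,1/\delta)$ queries (Theorem 3). Hence the lower bound does not extend to any fixed $c<1$.

Our lower bound says nothing about $d\le2$, and we do not know whether its quasi-polynomial rate is optimal.

### 1.2 Techniques

**A hard matching problem on a known graph.** We construct a bipartite graph with $N$ *terminals*, each of which is present or absent according to one input bit. Estimating its matching number to within $N/\mathrm{polylog}\,N$ requires reading $N^{\Omega(1)}$ bits. We start from two random graphs that have different matching numbers but look the same along all small trees. We then record their edges as randomly routed paths in a fixed network.

**Nesting in the grid.** Laying out this graph in the grid wastes a $\mathrm{poly}(N)$ factor of the volume, so a single copy gives only a polynomial lower bound. However, the terminals can be placed on an axis-parallel line, and then stretched until they fill a constant fraction of the cube. Each terminal can therefore hold an entire instance of the same kind.

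Every level of this recursion multiplies the query complexity by $N^{\Omega(1)}$ and divides the gap in distance by only $\mathrm{polylog}\,N$. The $\mathrm{poly}(N)$ waste is incurred once. After about $\log N/\log\log N$ levels the gap is still $1/\mathrm{poly}(N)$, while the query complexity is superpolynomial in $N$.

### 1.3 Related Results in Previous Work

**Algorithms for monotonicity.** On the line, Ailon et al. [ACCL07] reduced the cost of approximation within a factor close to $2$. Saks and Seshadhri [SS17] obtained additive error $\delta$ with $(1/\delta)^{O(1/\delta)}\mathrm{polylog}\,n$ queries. Fattal and Ron [FR10] studied higher dimensions. For *Boolean* functions in any fixed dimension, additive approximation takes $\mathrm{poly}(1/\delta)$ queries [FR10, CGG+17], so the range matters in our result.

**Lower bounds for monotonicity.** The adaptive lower bounds that we know of in fixed dimension are polynomial in $\log n$ and $1/\delta$, such as the one inherited from standard testing [CS14]. The closest result is that of Newman and Varma [NV21], who prove a bound of $(\log n)^{\Omega(\log(1/\delta))}$ on the line for *non-adaptive* algorithms. Lower bounds on the hypercube, such as [PRW22], use a growing dimension. Fischer and Fortnow [FF06] separated tolerant from standard testing using specially constructed properties.

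**Matchings.** Behnezhad, Roghani and Rubinstein [BRR23] showed that estimating the matching number of an $n$-vertex graph of degree $\Delta$ to within $\epsilon n$ requires $\Delta^{\Omega(1/\epsilon)}$ adjacency-list queries, for $\epsilon\le0.01$ and $\log^4n\le\Delta\le n^\epsilon$. We borrow from them the idea of hiding a chain of vertex classes behind a hierarchy of small decoy classes (their "delusive vertices"), and the passage to a Markov process on trees. We choose the edge densities differently, so that small trees have *exactly* equal distributions. Their theorem is not used in our proof, which needs a known graph with unknown vertices.

**Other tools.** We use Valiant's idea of routing through a random intermediate address [Val82], and the composition theorem of Gavinsky, Lee, Santha and Sanyal [GLSS19]. We also use the folklore representation of point–rectangle incidence as dominance in four coordinates.

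### 1.4 Organization

- **Section 2:** Definitions.
- **Section 3:** Observations on partial functions and composition.
- **Section 4:** The lower bound for monotonicity, given the hard matching problem.
- **Section 5:** Construction of the hard matching problem.
- **Section 6:** An algorithm for every fixed $c<1$.

## 2 Definition of Problems

The grid $[n]^d$ is ordered coordinatewise, and $f$ is *monotone* if $x\le y$ implies $f(x)\le f(y)$. Logarithms are to base $2$. We write $\nu(G)$ for the matching number of a graph $G$.

**Definition 1 (Distance Approximation and Tolerant Testing)** *Let $\epsilon_{\rm mon}(f)$ be the least fraction of points on which $f$ differs from a monotone function. A $(c,\delta)$-approximation algorithm queries $f$ and, with probability at least $2/3$, returns $\hat\epsilon$ satisfying (1). An $(\epsilon_1,\epsilon_2)$-tolerant tester accepts when $\epsilon_{\rm mon}(f)\le\epsilon_1$ and rejects when $\epsilon_{\rm mon}(f)>\epsilon_2$, in each case with probability at least $2/3$.*

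**Definition 2 (The Deficiency Problem)** *Let $\Gamma$ be a bipartite graph with sides $A$ and $T$, and let $\gamma$ be a positive integer. The vertices of $T$ are called terminals. For $b\in\{0,1\}^T$, let $\Gamma_b$ be the subgraph induced by $A\cup\{\ell\in T:b_\ell=1\}$, and let $\mathrm{def}(b)=|A|-\nu(\Gamma_b)$. The deficiency problem of $(\Gamma,\gamma)$ is the partial Boolean function*
$$\Phi(b)=1\ \text{ if }\mathrm{def}(b)\le\gamma,\qquad \Phi(b)=0\ \text{ if }\mathrm{def}(b)\ge2\gamma .$$

For a partial Boolean function $\Phi$, let $R(\Phi)$ be its worst-case randomized query complexity with error $1/3$.

## 3 General Observations

### 3.1 Partial Functions and Blocks

A pair $x\le y$ of points at which a partial function $f$ is defined is *violating* if $f(x)>f(y)$. These pairs are the edges of the *violation graph*, whose vertices are the defined points. Let $\alpha(f)$ be its independence number. A partial function without violations extends to a monotone function. Hence, as is well known [DGL+99, FLN+02], every total $f$ satisfies
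$$\epsilon_{\rm mon}(f)=1-\alpha(f)/n^d. \tag{2}$$

Call $f$ *strict* if every violating pair $x\le y$ has $x_i<y_i$ for all $i$.

**Definition 3 (Blocks)** *A block of side $n$ is a strict partial function $f$ from $[n]^3$ to $[0,1)$. Its port is the set $f^{-1}(0)$. Let $f^-$ be obtained by making the port undefined. The gain of $f$ is $\mathrm{gain}(f)=\alpha(f)-\alpha(f^-)$.*

To *stretch* $f$ by integers $(s_1,s_2,s_3)$ is to replace every point by an $s_1\times s_2\times s_3$ box of points with the same value.

**Claim 1** *Stretching a strict partial function keeps it strict and multiplies $\alpha$ by $s_1s_2s_3$.*

**Proof:** A violating pair of the stretched function comes from a violating pair of $f$. That pair is strictly ordered, so its two boxes are strictly ordered and all pairs between them are violating. Thus each vertex of the violation graph is replaced by $s_1s_2s_3$ non-adjacent copies. ■

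For a block $f$ of side $n$, let $\overline f$ be the total function that agrees with $f$ where $f$ is defined, and equals $3n+1-x_1-x_2-x_3$ elsewhere.

**Claim 2** $\ \left|\epsilon_{\rm mon}(\overline{f^-})-\epsilon_{\rm mon}(\overline f)-\mathrm{gain}(f)/n^3\right|\le1/n$.

**Proof:** Any two undefined points on an axis-parallel line become a violating pair. An independent set therefore contains at most $n^2$ of them, so $0\le\alpha(\overline f)-\alpha(f)\le n^2$. The same holds for $f^-$. Now apply (2). ■

### 3.2 Composition

For partial Boolean functions $\Psi$ and $\Phi$, the composition $\Psi\circ\Phi$ applies $\Phi$ to disjoint groups of bits and then applies $\Psi$ to the results. It is defined when all these applications are defined.

**Lemma 3 ([GLSS19, Corollary 1])** *There is an absolute constant $c_1>0$ such that $R(\Psi\circ\Phi)\ge c_1R(\Psi)\sqrt{R(\Phi)}$ for all partial Boolean functions $\Psi,\Phi$.*

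The statement in [GLSS19] allows error $4/9$ for $\Psi$. Since $\Psi$ is Boolean, majority voting shows that this affects only the constant.

## 4 A Lower Bound for Distance Approximation to Monotonicity

**Theorem 1** *There are absolute constants $c_0,\delta_0>0$ and $C_0\ge1$ such that for all $d\ge3$, $0<\delta<\delta_0$ and $n\ge(1/\delta)^{C_0\lambda(\delta)}$, every $(1,\delta)$-approximation algorithm for functions $f:[n]^d\to\mathbb R$ makes at least $(1/\delta)^{c_0\lambda(\delta)}$ queries.*

We derive this from the following theorem, which is proved in Section 5.

**Theorem 2** *There is a constant $C_1$ such that for every sufficiently large integer $m$ there is a deficiency problem $\Phi$, with $N=|T|$ terminals, satisfying*
$$2\gamma\le|A|\le N\le2^{C_1m},\qquad N/\gamma\le m^{C_1},\qquad R(\Phi)\ge2^{m/2}.$$

Fix such a problem for the rest of this section.

### 4.1 The Gate Graph

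We first add an output vertex to $\Gamma$. Introduce vertices $y_0,y_1,y_2$, the edges $y_0y_1$ and $y_1y_2$, and an edge from $y_2$ to every vertex of $A$. The resulting graph is bipartite. Call $A\cup\{y_1\}$ its *high* side and $T\cup\{y_0,y_2\}$ its *low* side.

Give weight $1$ to the vertices of $A$, weight $b_\ell$ to each terminal $\ell$, weight $2\gamma$ to $y_2$, and weight $\gamma$ to each of $y_0,y_1$. Finally, replace every edge between a high vertex $h$ and a low vertex $\ell$ by a path
$$h,\quad p_{h\ell},\quad q_{h\ell},\quad \ell,$$
whose two new vertices have weight $\gamma$. We call the result the *gate graph*.

Let $W(b)$ be the maximum weight of an independent set in the gate graph. Let $W^-(b)$ be the same quantity when the weight of $y_0$ is changed to $0$.

**Lemma 4** *If $\Phi(b)$ is defined, then $W(b)-W^-(b)=\gamma\,\Phi(b)$.*

**Proof:** Subdivision adds exactly $\gamma$ per edge to both optima. Indeed, an independent set of the unsubdivided graph can be extended by one new vertex on each edge. Conversely, suppose an independent set of the gate graph contains both ends $h,\ell$ of an original edge. Then it contains neither $p_{h\ell}$ nor $q_{h\ell}$, and replacing $h$ by $p_{h\ell}$ loses no weight. Repeating this removes all such edges. So we may work in the unsubdivided graph.

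Let $|b|$ be the number of ones in $b$. By König's theorem, the optimum on $A\cup T$ is $W_0=|b|+\mathrm{def}(b)$. When $y_2$ is also allowed, the optimum is
$$\max\{W_0,|b|+2\gamma\}=W_0+e,\qquad e=\max\{0,2\gamma-\mathrm{def}(b)\}.$$
Allowing $y_1$ gives $W_0+\max\{e,\gamma\}$. Allowing $y_0$ as well gives $W_0+e+\gamma$. The difference is $\min\{e,\gamma\}=\gamma\Phi(b)$. ■

### 4.2 A Layout in Three Dimensions

Number the low vertices $0,1,\dots,N+1$, with $y_0$ numbered $0$. Number the high vertices $1,\dots,|A|+1$.

**Lemma 5** *The vertices of the gate graph can be given distinct locations in $\mathbb R^3$ and values in $[0,N+2]$ with the following properties.*

1. *The violating pairs are exactly the edges, and they are strictly ordered in every coordinate.*
2. *Low vertex $\ell$ has location $(\ell,0,0)$ and value $\ell$. Only $y_0$ has value $0$.*
3. *Let $\ell$ be a low vertex. The only locations above that of $\ell$ belong to the low vertices $\ell'>\ell$. Every vertex located below $\ell$ has value at most $\ell+1/2$.*

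**Proof:** Represent the vertices by points and open rectangles in the plane:

| Vertex | Representation |
|---|---|
| $\ell$ | the point $(\ell,0)$ |
| $p_{h\ell}$ | the point $(\ell+4^{-h},h)$ |
| $q_{h\ell}$ | $(\ell-\frac14,\ \ell+2\cdot4^{-h})\times(-\frac12,\ h+\frac12)$ |
| $h$ | $(-1,\ N+2)\times(h-\frac12,\ h+\frac12)$ |

The rectangle of $h$ contains exactly the points $p_{h\ell}$. The rectangle of $q_{h\ell}$ contains exactly $\ell$ and $p_{h\ell}$: a point $p_{h'\ell}$ is above it if $h'>h$ and to its right if $h'<h$. No point lies on the boundary of a rectangle. No rectangle contains another, since of two rectangles $q_{h\ell},q_{h'\ell}$ one is wider and the other taller, and the remaining cases are immediate.

Give a point $(X,Y)$ the location $(X,Y,-Y)$ and the value $X$. Give a rectangle $(X_1,X_2)\times(Y_1,Y_2)$ the location $(X_1,Y_1,-Y_2)$ and the value $X_2$. There are four kinds of pairs.

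- Two points never form a violation, because their values equal their first coordinates.
- A point is never located below a rectangle, because this would require $Y_2\le Y\le Y_1$.
- A violation between two rectangles would make one contain the other.
- A rectangle is located below a point and has a larger value exactly when $X_1\le X<X_2$ and $Y_1\le Y\le Y_2$. This says that it contains the point, and then all the inequalities are strict.

This proves Item 1, and Item 2 is clear.

For Item 3, the last two coordinates of every location have sum at most $0$. A location above $(\ell,0,0)$ therefore has both equal to $0$, and belongs to a low vertex. The vertices located below $\ell$ are the low vertices $\ell'<\ell$ and the vertices $q_{h\ell'}$ with $\ell'\le\ell$. All of them have value at most $\ell+1/2$. ■

### 4.3 The Recursive Construction

Let $\Phi_0$ be the identity on one bit, and let $\Phi_j=\Phi\circ\Phi_{j-1}$. The gate graph has at most $L=4N^2$ vertices. Set
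$$\Lambda=2NL,\qquad S=N^2L^3,\qquad n_j=\Lambda^{j+1},\qquad u_j=(\gamma S)^j.$$
Since $\Lambda^3=8NS$, we have
$$\frac{u_j}{n_j^3}=\frac1{\Lambda^3}\left(\frac{\gamma}{8N}\right)^j. \tag{3}$$

**Lemma 6** *For each $j\ge0$ and each input $b$ on which $\Phi_j$ is defined, there is a block $f_b$ of side $n_j$ with $\mathrm{gain}(f_b)=u_j\Phi_j(b)$. At each point, the value of $f_b$, including whether it is defined, depends on at most one fixed bit of $b$.*

**Proof:** For $j=0$, define a single fixed point, with value $0$, if $b=1$. Define nothing if $b=0$.

For $j\ge1$, write $b=(b^\ell)_{\ell\in T}$. Let $f_\ell$ be the block already constructed for $b^\ell$, and put $b'=(\Phi_{j-1}(b^\ell))_{\ell\in T}$.

*The boxes.* The layout of Lemma 5 uses at most $L$ distinct coordinates on each axis. Assign to them disjoint intervals of $[n_j]$, in the same order, with the following lengths.

- On the first axis, the coordinate of each terminal gets length $Ln_{j-1}$.
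- On the other two axes, the coordinate $0$ gets length $NLn_{j-1}$.
- Every other coordinate gets length $n_{j-1}$.

The total on each axis is at most $(NL+L)n_{j-1}\le n_j$. Each vertex now has its own box, the product of its three intervals.

*The values.* In the box of a non-terminal vertex of weight $w$, give the value of that vertex to $wSu_{j-1}$ fixed points. There is room for them, because $wS\le2\gamma S\le\Lambda^3$ and $\Lambda^3u_{j-1}\le n_{j-1}^3$ by (3).

Fill the box of terminal $\ell$ with $f_\ell$, stretched by $(L,NL,NL)$. Change the value of its port to $\ell$, and change every other value $v$ to $\ell+1/2+v/4$. This preserves the order of its values.

Leave all remaining points undefined. The function $f_b$ is obtained by dividing all values by $N+3$, a normalization that we ignore below. Its port consists of the defined points in the box of $y_0$. The claimed dependence on $b$ follows by induction.

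*The violations.* Points in different boxes can be comparable only if the corresponding locations are comparable in the same direction. If the locations are strictly ordered, then so are all pairs of points from the two boxes.

Inside terminal $\ell$, the defined points outside the port have values in $(\ell+1/2,\ell+3/4)$. By Item 3 of Lemma 5, they form no violation with any other box. All other defined points have the value of their vertex. By Item 1, those in different boxes form a violating pair exactly when their vertices are adjacent. Together with Claim 1, this also shows that $f_b$ is strict.

*The gain.* A maximum independent set takes all or none of the defined points in each non-terminal box. Terminal $\ell$ then contributes $S\alpha(f_\ell^-)$ if one of its neighbors is taken. Otherwise it contributes
$$S\alpha(f_\ell)=S\alpha(f_\ell^-)+Su_{j-1}b'_\ell .$$
Consequently,
$$\alpha(f_b)=S\sum_{\ell\in T}\alpha(f_\ell^-)+Su_{j-1}W(b').$$
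The same formula holds for $f_b^-$ with $W^-$ in place of $W$. By Lemma 4, the difference is $Su_{j-1}\gamma\Phi(b')=u_j\Phi_j(b)$. ■

### 4.4 Completing the Proof

**Proof of Theorem 1:** For large $m$, let $D=\lfloor m/\log m\rfloor$. By Theorem 2 and (3), there is a constant $C_2$ such that
$$u_D/n_D^3\ge2^{-C_2m},\qquad n_D\le2^{C_2m^2/\log m}.$$
Since also $\Phi_j=\Phi_{j-1}\circ\Phi$, repeated use of Lemma 3 gives
$$R(\Phi_D)\ge(c_12^{m/4})^D=2^{\Omega(m^2/\log m)}. \tag{4}$$

Given $\delta$, choose the largest $m$ with $2^{-C_2m}\ge64\delta$. Then $m=\Theta(\log(1/\delta))$. For a suitable $C_0$, the assumption on $n$ gives $n\ge\max\{n_D,1/\delta\}$.

Let $b$ be an input on which $\Phi_D$ is defined. Stretch $f_b$ by $\lfloor n/n_D\rfloor$ on each axis, and add undefined points to obtain a block $f$ of side $n$. By Claim 1, $\mathrm{gain}(f)/n^3$ is $0$ if $\Phi_D(b)=0$, and at least $8\delta$ if $\Phi_D(b)=1$. By Claim 2, the difference
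$$\epsilon_{\rm mon}(\overline{f^-})-\epsilon_{\rm mon}(\overline f)$$
is at most $\delta$ in the first case and at least $7\delta$ in the second.

Suppose there is a $(1,\delta)$-approximation algorithm with $q$ queries. Run it a constant number of times on each of the two functions and take medians. With probability at least $2/3$, this estimates the difference to within $2\delta$, and so determines $\Phi_D(b)$. Each query reads at most one bit of $b$. Hence $q=\Omega(R(\Phi_D))$, and (4) proves the theorem for $d=3$.

For $d>3$, extend the functions by ignoring the additional coordinates. The distance is unchanged: every three-dimensional slice must be corrected, and the same correction can be used on all of them. ■

**Corollary 7** *Let $d\ge3$.*

1. *For sufficiently small $\delta$ and $n$ as in Theorem 1, there is an $\epsilon$ such that $(\epsilon,\epsilon+\delta)$-tolerant testing requires $(1/\delta)^{\Omega(\lambda(\delta))}$ queries.*
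2. *For $\delta=2^{-\sqrt{\log n\log\log n}}$, every $(1,\delta)$-approximation algorithm makes $n^{\Omega(1)}$ queries.*

**Proof:** For Item 1, run an $(i\delta,(i+1)\delta)$-tolerant tester for each $0\le i<\lceil1/\delta\rceil$, taking the majority of $O(\log(1/\delta))$ runs. The last tester may always accept. If all the answers are correct and $i$ is the first accepting index, then $|i\delta-\epsilon_{\rm mon}(f)|\le\delta$. The overhead is polynomial in $1/\delta$, so Theorem 1 gives the claim.

For Item 2, choose a small $\delta'$ with $n=(1/\delta')^{C_0\lambda(\delta')}$. For large $n$ we have $\delta\le\delta'<\delta_0$. Theorem 1, applied to $\delta'$, gives a bound of $n^{c_0/C_0}$. ■

## 5 A Hard Deficiency Problem

In this section we prove Theorem 2. Throughout, $M=4m$, and $o(1)$ refers to $m\to\infty$.

### 5.1 Two Markov Chains

**The idea behind the chains.** Vertices will have hidden types. The main types $a_0,\dots,a_m$ form a path. A surplus of unmatched vertices at $a_0$ can be moved along this path. It can be absorbed completely only if $a_m$ is joined to a large final type $z$. The decoy types $a'_j$ are too small to absorb the surplus. Their role is to double, at every step along the path, the size of the trees that are guaranteed to reveal nothing.

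**Types.** Give the types the masses
$$\mu(a_j)=1\ \ (0\le j\le m),\qquad\mu(a'_j)=1/M\ \ (1\le j\le m),\qquad\mu(z)=3m-5/4 .$$
These sum to $M$. Let $\pi=\mu/M$. For $1\le j\le m+1$, let
$$\Omega_j=\{a_i,a'_i:j\le i\le m\}\cup\{z\}.$$
Put $\zeta=1/(2M^2)$. For $1\le j\le m$, let $g_j$ be the function on types that equals $\zeta$ at $a_j$, equals $1$ at $a'_j$, and vanishes elsewhere.

**Transitions.** For $\sigma\in\{0,1\}$ we define a symmetric matrix $\kappa=\kappa_\sigma$. For $t\in\Omega_{j+1}$, set
$$\kappa(a_j,t)=g_{j+1}(t)\quad(0\le j<m),\qquad\kappa(a'_j,t)=1-M\zeta\,g_{j+1}(t)\quad(1\le j<m). \tag{5}$$
Also set $\kappa(a_m,z)=\sigma$ and $\kappa(a_m,a'_m)=\kappa(a'_m,z)=0$. All these entries lie in $[0,1]$.

For $1\le j<m$ and $t\in\{a_j,a'_j\}$, let
$$\mathrm{out}(t)=\sum_{t'\notin\{a_j,a'_j\}}\kappa(t,t')\mu(t').$$
This lies in $[0,M]$ and does not depend on $\sigma$. Set
$$\kappa(a_j,a'_j)=k_j=\frac{\frac1M+\frac{\zeta}{1-\zeta}\left(\mathrm{out}(a_j)-\mathrm{out}(a'_j)\right)}{\frac1M+\zeta}. \tag{6}$$
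Since $\zeta M/(1-\zeta)\le1/M$, we have $0\le k_j\le2$.

Choose the diagonal so that $\sum_{t'}\kappa(t,t')\mu(t')=3M$ for every $t$. The off-diagonal terms contribute at most $2M$, so $\kappa(t,t)\mu(t)\ge M$. Then
$$P_\sigma(t,t')=\kappa_\sigma(t,t')\mu(t')/(3M)$$
is a transition matrix, and $\pi(t)P_\sigma(t,t')$ is symmetric in $t,t'$.

For $1\le j<m$, let $\mathcal F_j$ be the space of functions on types whose restriction to $\Omega_j$ is a linear combination of $1$ and $g_j$. Every function in $\mathcal F_j$ is constant on $\Omega_{j+1}$. The space $\mathcal F_j$ is closed under multiplication by functions that are constant on $\Omega_j$.

**Claim 8** *If $1\le j<m$ and $\varphi\in\mathcal F_j$, then $P_0\varphi=P_1\varphi\in\mathcal F_j$.*

**Proof:** The two matrices differ only inside $\Omega_m\times\Omega_m$ and have the same row sums. Since $\varphi$ is constant on $\Omega_m$, we get $P_0\varphi=P_1\varphi$.

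The space $\mathcal F_j$ is spanned by $1$, by $g_j$, and by the indicators of the types $a_i,a'_i$ with $i<j$. Constants are preserved. By (5), the image of such an indicator agrees on $\Omega_j$ with a linear combination of $1$ and $g_{i+1}$. On $\Omega_j$, the function $g_{i+1}$ is either $g_j$ or zero, so this image is in $\mathcal F_j$.

It remains to show that $\psi=3M(P_\sigma g_j-g_j)$ is in $\mathcal F_j$. We have
$$\psi(t)=\sum_{t'}\kappa(t,t')\mu(t')\,(g_j(t')-g_j(t)).$$
For $t\in\Omega_{j+1}$, this equals $\zeta g_{j+1}(t)+(1-M\zeta g_{j+1}(t))/M=1/M$. Moreover,
$$\psi(a_j)=k_j(1-\zeta)/M-\zeta\,\mathrm{out}(a_j),\qquad\psi(a'_j)=-k_j(1-\zeta)-\mathrm{out}(a'_j).$$
Equation (6) is equivalent to $\psi(a_j)-1/M=\zeta\,(\psi(a'_j)-1/M)$. Thus $\psi-1/M$ is a multiple of $g_j$ on $\Omega_j$. ■

Let $\tau$ be a rooted tree in which some vertices are marked. Give the root type $t$, and draw the type of each child independently from $P_\sigma$, given the type of its parent. Let $F^\sigma_\tau(t)$ be the probability that the vertices of type $a_0$ are exactly the marked ones.

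**Lemma 9** *If $1\le j<m$ and $\tau$ has fewer than $2^j$ vertices, then $F_\tau^0=F_\tau^1\in\mathcal F_j$.*

**Proof:** We use induction on the size of $\tau$, for all $j$ at once. If $\tau_1,\tau_2,\dots$ are the subtrees at the children of the root, then
$$F_\tau^\sigma=\chi\cdot\prod_iP_\sigma F^\sigma_{\tau_i},$$
where $\chi$ is the indicator of $\{a_0\}$ or of its complement. By induction and Claim 8, every factor is independent of $\sigma$ and lies in $\mathcal F_j$.

At most one subtree has $2^{j-1}$ or more vertices. Any smaller subtree forces $j\ge2$ and gives a factor in $\mathcal F_{j-1}$, which is constant on $\Omega_j$. The factor $\chi$ is also constant there. So all factors but at most one are constant on $\Omega_j$, and the product is in $\mathcal F_j$. ■

### 5.2 A Mental Experiment: Random Neighbor Queries

Let $K=M^24^m$, and take vertex sets $U$ and $V$ of sizes $(M-1)K$ and $MK$. Assign types uniformly at random, subject to the classes of type $t$ having sizes $|U_t|=\pi(t)|U|$ and $|V_t|=\pi(t)|V|$. These sizes are integers, and each is at least $(M-1)4^m$. A vertex is *marked* if its type is $a_0$.

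Consider an oracle with two operations. The first reports whether a given vertex is marked. The second, $\mathrm{Nbr}(y)$, draws a type $t'$ from $P_\sigma(\mathrm{type}(y),\cdot)$. It returns a uniform vertex of type $t'$ on the side opposite to $y$, using fresh randomness at every call. The marks of all vertices *touched* by an operation, that is, named or returned, are revealed.

**Lemma 10** *For any algorithm that performs at most $Q=2^{m-3}$ operations, the acceptance probabilities under $\sigma=0$ and $\sigma=1$ differ by $o(1)$.*

**Proof:** We may assume that the algorithm is deterministic. Define an ideal oracle as follows. When the algorithm names an untouched vertex, that vertex gets an independent type from $\pi$. A call $\mathrm{Nbr}(y)$ returns a uniform untouched vertex of the opposite side, and gives it a type drawn from $P_\sigma(\mathrm{type}(y),\cdot)$.

In the real experiment, condition on the history and on the types of the touched vertices, of which there are at most $2Q$. The remaining types are then assigned uniformly, subject to the remaining class sizes. So the type of a newly named vertex is within variation distance $2Q/|U|$ of $\pi$. Given $t'$, a neighbor call returns a touched vertex with probability at most $2Q/((M-1)4^m)$. Otherwise, by symmetry, the vertex it returns is uniform among the untouched ones. The real and ideal oracles can therefore be coupled with failure probability $O(Q^2/(M4^m))=o(1)$.

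An ideal transcript is a forest of named vertices, some of them marked. Its probability is a factor for the choice of names, which does not depend on $\sigma$, times
$$\prod_{\text{trees }\tau}\ \sum_t\pi(t)F^\sigma_\tau(t).$$
Every tree has at most $2Q<2^{m-1}$ vertices. By Lemma 9, this product does not depend on $\sigma$ either. ■

### 5.3 The Random Graph

Let $r=\lceil\log|V|\rceil$ and $\Delta=M^7$. Identify each of $U$ and $V$ with a subset of $\{0,1\}^r$.

Given the types, create a Poisson number of *routes* labelled $(u,w,v)$, independently for all $u\in U$, $w\in\{0,1\}^r$ and $v\in V$. For $u\in U_t$ and $v\in V_{t'}$, the mean is
$$\frac{\Delta|V|}{2^r}\cdot\frac{\pi(t)P_\sigma(t,t')}{|U_t||V_{t'}|}
=\frac{\Delta|V|}{2^r|U|}\cdot\frac{P_\sigma(t,t')}{|V_{t'}|}
=\frac{\Delta}{2^r}\cdot\frac{P_\sigma(t',t)}{|U_t|}. \tag{7}$$
Let $G$ be the bipartite multigraph on $U$ and $V\setminus V_{a_0}$ that has an edge $uv$ for each route $(u,w,v)$ with $v$ unmarked. Both sides of $G$ have $|U|$ vertices.

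**Lemma 11** *If $\sigma=0$, then $\nu(G)\le|U|-K/4$. If $\sigma=1$, then $\nu(G)\ge|U|-K/8$ with probability $1-o(1)$.*

**Proof:** Let $\sigma=0$. Then no main type is adjacent to $z$. The $(1-1/M)(m+1)K$ vertices of main type in $U$ therefore have at most $mK+K/4$ neighbors in $G$. Since $(m+1)/M\le1/2$, every matching misses at least $K/4$ of them.

Let $\sigma=1$. Put $\eta=1/M$ and $\phi_j=\eta(1+\mu(\Omega_{j+1}))\le1$. For $1\le j\le m$, define
$$x(a_{j-1},a_j)=\phi_j,\quad x(a_j,a_j)=1-\phi_j,\quad x(a_{j-1},a'_j)=\eta/M,\quad x(a'_j,a'_j)=(1-\eta)/M .$$
Also let $x(a_m,z)=\eta\mu(z)$ and $x(z,z)=(1-\eta)\mu(z)$, and let all other entries be $0$. Row $t$ of this matrix sums to $(1-\eta)\mu(t)=|U_t|/K$. Column $t'\ne a_0$ sums to $\mu(t')=|V_{t'}|/K$, and column $a_0$ is zero. On the support of $x$, we have $x(t,t')\le M$ and $\pi(t)P_1(t,t')\ge1/(6M^4)$.

Give each edge between $U_t$ and $V_{t'}$ the weight
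$$\frac{x(t,t')K}{\Delta|V|\,\pi(t)P_1(t,t')}\ \le\ \frac6{M^3}.$$
The *load* of a vertex of $G$ is the total weight of its edges. It is a weighted sum of independent Poisson variables, with mean $1$ and hence variance at most $6/M^3$.

Removing the excess weight at every overloaded vertex leaves a fractional matching of size at least $|U|-\sum_y|\mathrm{load}(y)-1|$. Since $G$ is bipartite, $\nu(G)$ is at least this large. Therefore
$$\mathrm{Exp}\big[|U|-\nu(G)\big]\le2|U|\sqrt{6/M^3}=o(K),$$
and Markov's inequality completes the proof. ■

### 5.4 Recording the Routes in a Fixed Graph

A route $(u,w,v)$ visits *nodes* $(i,s_i)$ for $0\le i\le2r$. It changes its address one bit at a time, first from $u$ to $w$ and then from $w$ to $v$:
$$s_i=w_1\cdots w_iu_{i+1}\cdots u_r,\qquad s_{r+i}=v_1\cdots v_iw_{i+1}\cdots w_r\qquad(0\le i\le r).$$
A route visits a given node with $i\le r$ exactly when $(u,w)$ lies in a fixed set of at most $2^r$ pairs. For $i>r$ the same holds with $(w,v)$. By (7), the number of routes at a node is Poisson with mean at most $2\Delta$.

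Let $B=12\Delta$. Call the outcome *good* if every node is visited by at most $B$ routes. By a Chernoff bound, this fails with probability at most $(2r+1)2^r2^{-B}=o(1)$.

Order all routes lexicographically by label, and then by copy number. The *slot* of a route at a node is its rank among the routes visiting that node.

**The host graph.** We define a fixed graph $H$ with layers $0,\dots,2r+1$. Layer $0$ is $U$, and layer $2r+1$ is $V$. For $1\le i\le2r$, layer $i$ consists of all *links* $(i,s,p,s',p')$, where $p,p'\in[B]$ and $s,s'\in\{0,1\}^r$ agree outside the bit changed at step $i$. The edges are as follows.

- Each $u\in U$ is adjacent to all links $(1,u,p,s',p')$.
- Each link $(i,s,p,s',p')$ with $i<2r$ is adjacent to all links $(i+1,s',p',s'',p'')$.
- Each $v\in V$ is adjacent to all links $(2r,s,p,v,p')$.

A route *uses* the link $(i,s,p,s',p')$ if it has slot $p$ at node $(i-1,s)$ and slot $p'$ at node $(i,s')$. Let $X$ consist of $U$, the unmarked vertices of $V$, and the used links.

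**The deficiency problem.** Let $A$ be the union of the even layers. Form $\Gamma$ from $H$ by attaching a new pendant vertex to each vertex of $A$. Let $T$ consist of the odd layers and the pendant vertices, and set $\gamma=K/8$.

Define the random input $b$ as follows. A vertex of an odd layer has bit $1$ exactly when it is in $X$. The pendant vertex at $h\in A$ has bit $1$ exactly when $h\notin X$.

**Claim 12** *In every good outcome, $\mathrm{def}(b)=|U|-\nu(G)$.*

**Proof:** Let $E$ be the number of routes. Slots at a node are distinct, so two used links in consecutive layers are adjacent exactly when they belong to the same route. Thus $H[X]$ is obtained from $G$ by inserting $2r$ vertices into each edge, and attaching a pendant path of $2r$ vertices for each route that ends at a marked vertex. Each of these operations increases the matching number by exactly $r$. Hence $\nu(H[X])=\nu(G)+rE$. Also, $|A\cap X|=|U|+rE$.

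Some maximum matching of $\Gamma_b$ matches every vertex of $A\setminus X$ to its pendant vertex. So $\nu(\Gamma_b)=|A\setminus X|+\nu(H[X])$, and
$$\mathrm{def}(b)=|A\cap X|-\nu(H[X])=|U|-\nu(G).\qquad■$$

**Proof of Theorem 2:** The number $N=|T|$ equals the number of vertices of $H$. Hence
$$2\gamma\le|U|\le|A|\le N\le2^{r+1}(1+2rB^2).$$
We have $2^r\le16M\gamma$, $r=O(m)$ and $\gamma=2^{O(m)}$. The stated bounds on $N$ and $N/\gamma$ follow.

By Lemma 11 and Claim 12, with probability $1-o(1)$ the value $\Phi(b)$ is defined and equals $\sigma$. An algorithm for $\Phi$ therefore has acceptance probabilities that differ by at least $1/3-o(1)$ between $\sigma=0$ and $\sigma=1$. Suppose that it makes at most $2^{m/2}$ queries. We simulate it using the oracle of Section 5.2.

Each bit of $b$ is constant, or is determined by one mark, or is determined by the routes visiting two nodes. To produce the routes at a node with $i\le r$, go over the corresponding pairs $(u,w)$. For each pair, make a Poisson number of calls to $\mathrm{Nbr}(u)$, with mean $\Delta|V|/(2^r|U|)$. Let each answer $v$ give a route $(u,w,v)$. For a node with $i>r$, proceed symmetrically, calling $\mathrm{Nbr}(v)$ a Poisson number of times with mean $\Delta/2^r$ for each pair $(w,v)$.

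Conditioned on the types, Poisson splitting and (7) show that the resulting counts are independent and correctly distributed. If the count of a triple was already sampled for an earlier node, keep the old count, even if it is zero, and discard the new one. Thus every count is sampled when it is first needed, and the simulation is exact.

The expected number of oracle operations is at most $4\Delta\cdot2^{m/2}=o(2^m)$. By Markov's inequality, stopping the simulation after $2^{m-3}$ operations changes each acceptance probability by $o(1)$. For large $m$ this contradicts Lemma 10. ■

## 6 Approximation within Any Fixed Factor

**Theorem 3** *For every fixed $d\ge1$ and fixed $0<c<1$, there is a $(c,\delta)$-approximation algorithm for functions $f:[n]^d\to\mathbb R$ that makes $\mathrm{poly}(\log n,1/\delta)$ queries. The degree of the polynomial depends on $c$ and $d$.*

Let $G_f$ be the bipartite graph on two copies of $[n]^d$ in which $x$ on the left is joined to $y$ on the right when $x\le y$ and $f(x)>f(y)$. This relation is a strict partial order, and its antichains are the independent sets of the violation graph. By (2) and the matching form of Dilworth's theorem [Ful56],
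$$\nu(G_f)=\epsilon_{\rm mon}(f)\,n^d.$$
We sparsify $G_f$ using a dyadic decomposition of the kind familiar from standard testing [DGL+99].

**Lemma 13** *For fixed $d$, there is a graph $J$ of maximum degree $\mathrm{poly}(\log n,1/\delta)$, independent of $f$, such that $\nu(G_f\cap J)\ge\nu(G_f)-\delta n^d/2$ for every $f$.*

**Proof:** View $[n]$ as a subset of $[2^k]$, where $k=\lceil\log n\rceil$. An *interval pair* is either a singleton taken twice, or the left and right halves of a dyadic interval. A *box pair* $(I,I')$ is a product of $d$ interval pairs. Then $|I|=|I'|$, and $x\le y$ for all $x\in I$ and $y\in I'$. Every pair $x\le y$ belongs to exactly one box pair. Each point lies in at most $\beta=(k+1)^d$ first boxes and at most $\beta$ second boxes.

Put $\theta=\delta/(10\cdot2^d\beta)$. For each box pair, choose $\lceil2\theta^{-4}\rceil$ perfect matchings between $I$ and $I'$ whose union has an edge between every two subsets of size at least $\theta^2|I|$. Such matchings exist. A random perfect matching misses a given pair of subsets with probability at most $e^{-\theta^4|I|}$, and there are at most $4^{|I|}$ pairs. Let $J$ be the union of all these matchings, restricted to $[n]^d$. Its degree is $O(\beta\theta^{-4})$.

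Fix a maximum matching of $G_f$, and consider its edges $(x_1,y_1),\dots,(x_s,y_s)$ in one box pair. If $|I|\le1/\theta$, then $J$ contains all of them. Otherwise, sort them by decreasing $f(x_i)$, so that $(x_i,y_j)$ is an edge of $G_f$ whenever $i\le j$. Split them into consecutive groups of size $g=\lceil\theta|I|\rceil\le2\theta|I|$, discarding a remainder.

Between the left endpoints of each group and the right endpoints of the next, take a maximal matching of $J$. It lies in $G_f$ and has size at least $g-\theta^2|I|\ge(1-\theta)g$. In total we keep at least $(1-\theta)(s-2g)\ge s-5\theta|I|$ edges.

The new edges use only the old endpoints from the same box pair, so together they form a matching. Since $\sum|I|\le\beta(2n)^d$ over all box pairs, the total loss is at most $\delta n^d/2$. ■

**Proof of Theorem 3:** We use the following result of Levi, Rubinfeld and Yodpinyanee [LRY17], which builds on [YYI12]. For fixed $c<1$, there is a randomized algorithm that, with high probability, gives query access to a matching of at least $c$ times the maximum size. Each answer takes a number of adjacency-list queries polynomial in the maximum degree and in the logarithm of the number of vertices.

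Apply it to $G_f\cap J$. The adjacency list of a vertex is found by reading $f$ at that vertex and at its neighbors in $J$. Sample $O(1/\delta^2)$ left vertices, and output the fraction that are matched. With high constant probability the sampling error is at most $\delta/2$, and then Lemma 13 gives (1). ■

Taking $n=\lceil(1/\delta)^{C_0\lambda(\delta)}\rceil$ in Theorem 1 makes $\log n$ smaller than $1/\delta$ for small $\delta$. Hence, for every fixed $d\ge3$ and fixed $0<c\le1$, guarantee (1) is achievable with $\mathrm{poly}(\log n,1/\delta)$ queries if and only if $c<1$.
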